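# Linear Convergence Without Smoothness for Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the distributed minimization of an average of $n$ nonconvex costs on $\mathbb R^p$ under a global Polyak–Łojasiewicz condition with constant $\nu$. Yi et al. obtained linear convergence for smooth local costs. We show that $\rho$-weak convexity is enough. Private convex constraints are allowed if their intersection has nonempty interior and a feasible point is known. With $\kappa=1+\rho/\nu$, a bundle method with multipliers reaches accuracy $\varepsilon$ in $\mathcal O(p\kappa\log(1/\varepsilon))$ iterations, each using a number of communication rounds that does not depend on $\varepsilon$. On smooth unconstrained problems it also has a dimension-free rate. A second algorithm, for fixed connected graphs, converges linearly at a slower rate while sending only $\mathcal O(p\log(2np))$ bits per link and iteration. Finally, if $\kappa$ is large and $p$ is at least a constant times $\kappa\log p$, no deterministic first-order method improves the factor $p\kappa$, even for one agent.**

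***Index Terms*—Bundle method, distributed optimization, linear convergence, Polyak–Łojasiewicz condition, quantized communication, weak convexity.**

## I. Introduction

Suppose that each of $n$ networked agents owns a possibly nonconvex cost $f_i:\mathbb R^p\to\mathbb R$ and a closed convex set $X_i$. Talking only to their neighbors, the agents want to solve

$$\min_{x\in X}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad X=\bigcap_{i=1}^nX_i.\tag{1}$$

For $X=\mathbb R^p$, Yi, Zhang, Yang, Chai, and Johansson [1, Theorems 2 and 4] proved that a modified alternating direction method of multipliers (ADMM) and its linearization converge linearly to a global optimum. They assumed that each $f_i$ is $L_f$-smooth and that $f$ satisfies the Polyak–Łojasiewicz (P–Ł) condition. The smooth case is now well understood. Nearly matching upper and lower bounds were given in [2], building on the centralized lower bound of [3]. In [4], linear convergence was extended to a large family of primal-dual methods, and in [5] a shared convex regularizer was allowed.

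We ask whether smoothness is needed at all. For nonsmooth local costs, linear rates were obtained locally under sharpness in [6], and under regularity conditions that cover piecewise linear-quadratic data in [7]. A dimension-free linear rate is ruled out in general [8].

The question is nontrivial even for one agent. Bundle methods for weakly convex functions converge linearly if only descent steps are counted [9]. The linear rates of [10] and [11] count all oracle calls, but need smoothness and piecewise smooth convex structure, respectively. The method of [12] takes $\mathcal O(\log^3(1/\varepsilon))$ calls near a minimizer with an active manifold. The cutting-plane method of [13] needs no such structure, but the cost of each descent step grows with the accuracy.

A network adds a second difficulty. Subgradients can jump, so the usual analysis of tracking fails, while averaging them afresh to the target accuracy costs another factor $\log(1/\varepsilon)$ in rounds or bits. This loss already appears for two agents with convex costs [14].

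This article makes the following contributions.

1) We prove global linear convergence when the local costs are merely weakly convex (Theorem 1). The theorem covers private constraints and uniformly mixing time-varying networks, two directions left open in [1]. We know of no earlier linear rate under weak convexity and the P–Ł condition alone that counts every oracle call and every round.
2) On a fixed graph, we obtain linear convergence with a fixed number of bits per iteration (Theorem 2). For convex costs on a bounded set, this reduces the $\mathcal O(\log^2(1/\varepsilon))$ bits of [14] to $\mathcal O(\log(1/\varepsilon))$ in every fixed dimension (Corollary 1).
3) We show that the ADMM of [1] can be sublinear on this class for any choice of its parameters (Proposition 1). We also show that the exponent in Theorem 1 is optimal for deterministic methods and one agent, when $\kappa$ is large and $p\gtrsim\kappa\log p$ (Theorem 3).

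Section II collects preliminaries. Sections III and IV treat the two algorithms, Section V gives the negative results, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb B$ is the closed unit ball. $\Pi_Y$ is the projection onto $Y$, and $\iota_Y$ equals $0$ on $Y$ and $+\infty$ elsewhere. Inequalities between functions hold pointwise. Complexity bounds refer to $\varepsilon\to0$ for a fixed problem.

## II. Preliminaries

### A. Communication Networks

*Definition 1:* A network is $R$-mixing if, in any $R$ consecutive rounds, agents holding vectors $u_1,\dots,u_n$ can perform either of the following operations.

1) *Mixing:* agent $i$ obtains $\sum_jP_{ij}u_j$. The matrix $P$ may change between uses, has unit row and column sums, and satisfies $|P_{ij}-1/n|\le1/(32n)$.
2) *Flooding:* every agent obtains the lexicographically largest $u_j$.

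*Lemma 1:* A connected undirected graph is $R$-mixing with $R=\mathcal O(\sqrt\chi\log(2n))$, where $\chi$ is the ratio of its largest to its smallest positive Laplacian eigenvalue. A time-varying network with doubly stochastic weights $W_t$ is $R$-mixing with $R=B\lceil\log_2(32n)\rceil$ if $\|W_{t+B-1}\cdots W_t-\mathbf 1\mathbf 1^\top/n\|\le1/2$ for all $t$.

*Proof:* In the first case, Chebyshev acceleration [15] gives a polynomial $P$ of degree $R$ in the Laplacian with $P\mathbf 1=\mathbf 1$ and $\|P-\mathbf 1\mathbf 1^\top/n\|\le2\big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\big)^R$. In the second case, let $P$ be the product of the weights. Either way, this norm is at most $1/(32n)$ for the stated $R$. All entries of $P$ are then positive, so every agent reaches every other within $R$ rounds. Forwarding the largest vector seen so far implements flooding. ∎

### B. Weak Convexity and the Polyak–Łojasiewicz Condition

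*Definition 2:* A closed proper function $F$ is $\rho$-weakly convex if $F+\frac\rho2\|\cdot\|^2$ is convex.

Its Fréchet subdifferential is then $\partial F(x)=\partial(F+\frac\rho2\|\cdot\|^2)(x)-\rho x$, and each $g\in\partial F(x)$ satisfies

$$F(x')\ge F(x)+\langle g,x'-x\rangle-\tfrac\rho2\|x'-x\|^2\quad\forall x'.\tag{2}$$

An $L_f$-smooth function is $L_f$-weakly convex. The robust phase retrieval loss $|\langle b,x\rangle^2-y|$ is weakly convex and, for $y>0$ and $b\ne0$, nonsmooth.

*Definition 3:* $F$ satisfies the P–Ł condition with constant $\nu>0$ if $f^*=\inf F$ is finite and $\frac12\|g\|^2\ge\nu(F(x)-f^*)$ whenever $g\in\partial F(x)$.

For $\rho>0$, let $\kappa=1+\rho/\nu$ and $\phi_z=F+2\rho\|\cdot-z\|^2$. Denote the minimizer of $\phi_z$ by $\hat z$ and its minimum by $\phi_z^*$.

*Lemma 2:* If $F$ is $\rho$-weakly convex and satisfies the P–Ł condition, then

$$\phi_z(x)\ge\phi_z^*+\tfrac32\rho\|x-\hat z\|^2\quad\forall x,\qquad \phi_z^*-f^*\le8\kappa\rho\|\hat z-z\|^2.\tag{3}$$

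*Proof:* The function $\phi_z$ is $3\rho$-strongly convex. Since $4\rho(z-\hat z)\in\partial F(\hat z)$, we have $F(\hat z)-f^*\le8\rho^2\|\hat z-z\|^2/\nu$. Add $2\rho\|\hat z-z\|^2$ to both sides. ∎

### C. Volumes

If $h$ is convex and $h(x)\le t$ for some $x$, a homothety centered at $x$ shows that

$$\operatorname{vol}\{h\le t+\lambda s\}\le\lambda^p\operatorname{vol}\{h\le t+s\},\qquad\lambda\ge1,\ s>0.\tag{4}$$

*Lemma 3:* ([16]) A half-space containing the centroid of a convex body $K$ contains at least $1/e$ of its volume. Hence a closed convex subset of $K$ that misses the centroid has volume at most $e^{-0.45}\operatorname{vol}K$.

## III. Distributed Bundle Method of Multipliers

From now on, $F=f+\iota_X$. Agent $i$ can evaluate $f_i$, one subgradient of $f_i$, and $\Pi_{X_i}$ at any point. Local arithmetic is exact.

*Assumption 1:* The network is $R$-mixing.

*Assumption 2:* $X$ has nonempty interior, and the agents know a point $x_0\in X$.

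*Assumption 3:* Every $f_i$ is $\rho$-weakly convex for a known $\rho>0$.

*Assumption 4:* $F$ satisfies the P–Ł condition with constant $\nu$.

*Remark 1:* The hypotheses of [1, Theorem 2] imply these assumptions with $X_i=\mathbb R^p$ and $\rho=L_f$. Neither algorithm below uses $\nu$.

### A. Distributed Bundle Algorithm

A *cut* is an affine function minus $\rho\|x\|^2$, so it is described by $p+1$ numbers. A *multiplier* is a tuple $v=(v_1,\dots,v_n)$ of affine functions with $\sum_iv_i=0$, of which agent $i$ stores $v_i$. We call the pair $(c,v)$ *certified* if

$$\frac1n\sum_{i=1}^n|f_i+v_i-f|\le3(f-c)\quad\text{on }\mathbb R^p.\tag{5}$$

Then $c\le f$. Convex combinations of certified pairs are certified.

Given a certified pair $(a,v)$ and a point $y$, the agents take $g_i\in\partial f_i(y)$ and compute

$$\ell_i(x)=f_i(y)+\langle g_i,x-y\rangle-\rho\|x-y\|^2,\tag{6a}$$
$$u_i=\sum_jP_{ij}(\ell_j+v_j),\qquad v_i^+=u_i-\ell_i,\tag{6b}$$
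$$c=\tfrac78u_{i_0}+\tfrac18a,\tag{6c}$$

where $u_{i_0}$ is selected by flooding.

*Remark 2:* Step (6b) is a multiplier or tracking update in the spirit of [1] and [17]. Those analyses bound the tracking error through $L_f$. Condition (5) instead compares it with the linearization error $f-c$. The damping in (6c) then keeps the new cut below $f$ exactly, although mixing has only a fixed accuracy.

All agents keep identical copies of a center $x_k$, numbers $U_k$ and $\Delta_k$, a polyhedron $Y_k\supseteq X$, and the cuts of a finite set $\mathcal B_k$ of certified pairs. Ties are broken by a common rule. The model is

$$m_k(x)=\max_{(c,v)\in\mathcal B_k}c(x)+2\rho\|x-x_k\|^2+\iota_{Y_k}(x).$$

Let $y_k$ be its minimizer and $b_k=m_k(y_k)$. By strong convexity and the optimality condition at $y_k$, there is a convex combination $(a_k,v^k)$ of $\mathcal B_k$ such that, for all $x\in Y_k$,

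$$m_k(x)\ge b_k+\rho\|x-y_k\|^2,\qquad a_k(x)+2\rho\|x-x_k\|^2\ge b_k.\tag{7}$$

To start, the agents take $g_i\in\partial f_i(x_0)$ and obtain by flooding

$$U_0=\max_if_i(x_0),\qquad b_0=\min_i\Big\{f_i(x_0)-\frac{\|g_i\|^2}{2\rho}\Big\}.$$

By (2), the cut $c_0=b_0-\rho\|\cdot-x_0\|^2$ lies below every $f_i$. Thus $\frac1n\sum_i|f_i-f|\le2(f-c_0)$, and $(c_0,0)$ is certified.

**Algorithm 1: Distributed Bundle Algorithm.**

**Initialize:** $\mathcal B_0=\{(c_0,0)\}$, $Y_0=\mathbb R^p$, and a positive $\Delta_0\ge U_0-b_0$.

**For** $k=0,1,\dots$, with unmentioned quantities unchanged:

1. If $b_k\ge U_k-\frac34\Delta_k$, set $\Delta_{k+1}=\frac34\Delta_k$ and end the iteration (*shrink step*).
2. Set $t_k=U_k-\Delta_k/2$ and $K_k=\{m_k\le t_k\}$. For $y=y_k$, and for $y$ equal to the centroid of $K_k$, do the following.
   - If $y\notin X_i$ for some $i$, flood one such half-space $\{x:\langle y-\Pi_{X_i}y,\,x-\Pi_{X_i}y\rangle\le0\}$ and intersect the polyhedron with it.
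   - Otherwise, apply (6) to $(a_k,v^k)$ and $y$, and add $(c,v^+)$ to the bundle. *Accept* $y$ if $c(y)+2\rho\|y-x_k\|^2\le t_k$.
3. If some $y$ was accepted, set $x_{k+1}=y$, $U_{k+1}=U_k-\Delta_k/3$, and $\Delta_{k+1}=27\Delta_k$ (*descent step*). Otherwise, the iteration is a *null step*.

An iteration uses at most two evaluations of each local oracle and $6R$ rounds, with messages of $\mathcal O(p)$ numbers.

*Remark 3:* Level sets of a cutting-plane model come from [18], centroid cuts from the center-of-gravity method (see [19]), and the convexification from weakly convex bundle methods (see [9], [10]). Exact centroids are expensive. The proof only needs each cut to remove a fixed fraction of the volume, which approximate centroids also do [20].

### B. Convergence Analysis

We begin with the effect of inexact mixing.

*Lemma 4:* Let Assumptions 1 and 3 hold, let $(a,v)$ be certified, and put $\ell=\frac1n\sum_i\ell_i$. Then the pair $(c,v^+)$ in (6) is certified, and

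$$f-c\le(f-\ell)+\tfrac14(f-a).\tag{8}$$

*Proof:* The row sums of $P$ make $c$ a cut, and the column sums give $\sum_iv_i^+=0$. By (2), $\ell_i\le f_i$. Put $A=f-\ell\ge0$ and $B=f-a\ge0$. From (5),

$$|u_i-\ell|=\Big|\sum_j\big(P_{ij}-\tfrac1n\big)(\ell_j+v_j-f)\Big|\le\frac{A+3B}{32}.$$

Since $f-c=\frac78(A+\ell-u_{i_0})+\frac18B$, it follows that

$$\frac{217A+11B}{256}\le f-c\le\frac{231A+53B}{256}.$$

The upper bound gives (8). Moreover, $f_i+v_i^+-f=(f_i-\ell_i)+(u_i-\ell)-A$, so

$$\frac1n\sum_i|f_i+v_i^+-f|\le2A+\frac{A+3B}{32}=\frac{520A+24B}{256}\le3(f-c).\qquad∎$$

In particular, $m_k\le\phi_{x_k}$ for all $k$. Our potential function is

$$\Lambda_k=\ln\frac{\operatorname{vol}O_k}{\operatorname{vol}I_k}\ge0,\qquad O_k=\{m_k\le U_k+\Delta_k\},\quad I_k=\{\phi_{x_k}\le U_k+\Delta_k\}.$$

Assumption 2 makes $\Lambda_0$ finite. Let $s_k$ be the number of shrink and descent steps among the first $k$ iterations.

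*Lemma 5:* Under Assumptions 1–3, for all $k$,

$$x_k\in X,\qquad f(x_k)\le U_k,\qquad b_k\ge U_k-\Delta_k,\tag{9}$$
$$k\le17p(s_k+1)+3\Lambda_0,\tag{10}$$

and $\rho\|x_{k+1}-x_k\|^2\le9(U_k-U_{k+1})$. If $X=\mathbb R^p$ and $f$ is $L_f$-smooth, then also

$$k\le(4+L_f/\rho)(s_k+1).\tag{11}$$

*Proof:* See Appendix A. ∎

We can now prove the main result.

*Theorem 1:* Under Assumptions 1–4, the common iterate $x_k\in X$ of Algorithm 1 converges linearly to a global minimizer of (1), and

$$f(x_k)-f^*\le8\kappa\Delta_0\exp\Big(-\frac{k-3\Lambda_0}{6000\,p\kappa}\Big)\quad\forall k\ge0.\tag{12}$$

If, in addition, $X=\mathbb R^p$ and $f$ is $L_f$-smooth, then also

$$f(x_k)-f^*\le8\kappa\Delta_0\exp\Big(-\frac{k}{336(4+L_f/\rho)\kappa}\Big)\quad\forall k\ge0.\tag{13}$$

*Proof:* **(i)** We first bound $e_k=U_k-f^*$ in terms of $s_k$. By (9),

$$U_k-\Delta_k\le\phi_{x_k}^*\le\phi_{x_k}(x_k)\le U_k.$$

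Then (3) gives $\frac32\rho\|\hat x_k-x_k\|^2\le\Delta_k$ and

$$0\le e_k\le\Delta_k+\tfrac{16}3\kappa\Delta_k\le7\kappa\Delta_k.\tag{14}$$

Hence a descent step multiplies $e_k$ by at most $1-1/(21\kappa)$, and the other steps leave it unchanged. If at least $s_k/16$ of the first $k$ iterations are descent steps, this yields

$$e_k\le7\kappa\Delta_0\exp\big(-s_k/(336\kappa)\big).\tag{15}$$

Otherwise, $\Delta_k\le\Delta_0\big(27(3/4)^{15}\big)^{s_k/16}\le\Delta_0\exp(-s_k/16)$, and (14) gives (15) again.

**(ii)** We now count all iterations. Substituting (10) or (11) into (15), and using $s_k\ge0$ and $7\exp(1/336)\le8$, gives (12) and (13). Finally, $\rho\|x_{k+1}-x_k\|^2\le9e_k$ decays geometrically. So $x_k$ converges linearly to a point of $X$, which is optimal because $f$ is continuous. ∎

*Remark 4:* On a fixed graph, (12) gives accuracy $\varepsilon$, with zero consensus error, in $\mathcal O(p\kappa\sqrt\chi\log(2n)\log(1/\varepsilon))$ rounds. No Lipschitz constant of a cost or of a gradient enters the rate. Under the hypotheses of [1], (13) with $\rho=L_f$ gives $\mathcal O((1+L_f/\nu)\sqrt\chi\log(2n)\log(1/\varepsilon))$ rounds. This is the order of the upper bound in [2], and it is within a factor $\log(2n)$ of the lower bound there.

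## IV. Distributed Ellipsoid Method of Multipliers

Algorithm 1 stores a growing bundle, computes centroids, and exchanges real numbers. This section removes all three requirements at the price of a slower linear rate. The graph is now fixed and connected, and the agents know $n$ and use a spanning tree.

### A. Distributed Ellipsoid Algorithm

For an ellipsoid $E=y+H\mathbb B$ and $q\ne0$, let $\theta=1/(2p)$ and $t(u)=\langle q,u\rangle/\|q\|$. Define the ellipsoid

$$\operatorname{Cut}(E,q)=\big\{y+Hu:\ \|u\|^2+\theta\,(t(u)+1)(t(u)-\theta)\le1\big\}.$$

This is a shallow cut in the sense of [19] and [21], and it amounts to a scaled rank-one update of $H$. Let $Q_\delta$ round each coordinate to the nearest multiple of $\delta/\sqrt p$, so that $\|Q_\delta w-w\|\le\delta$.

The algorithm runs in stages. A stage has a center $z\in X$, a tolerance $\eta>0$, a starting ellipsoid $E^0$, and multipliers $v_i\in\mathbb R^p$ with $\sum_iv_i=0$. Put

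$$\delta=\frac\eta{5p},\quad N=3000np,\quad h_i=f_i+2\rho\|\cdot-z\|^2,\quad\Omega=E^0\cap\{x:\rho\|x-z\|^2\le121\eta\}.$$

**Algorithm 2: Distributed Ellipsoid Algorithm.**

**Initialize:** $z=x_0$ and $v_i=0$. Agree on a positive $\eta\ge\max_i\|g_i\|^2/\rho$, where $g_i\in\partial f_i(x_0)$. Set $E=E^0=x_0+11\sqrt{\eta/\rho}\,\mathbb B$.

**For** $k=0,1,\dots$, set $x_k=z$, write $E=y+H\mathbb B$, and execute the first case that applies.

1. If $y\notin\Omega$, set $q=H^\top(y-\Pi_\Omega y)$ and $E\leftarrow\operatorname{Cut}(E,q)$.
2. Agent $i$ sets $w_i=y-\Pi_{X_i}y$ if $y\notin X_i$, and otherwise $w_i=g_i+v_i$ with $g_i\in\partial h_i(y)$. It *objects* if $y\notin X_i$ or $\|H^\top w_i\|>4pN\eta$. If any agent objects, one of them broadcasts $q=Q_{1/(8p)}(H^\top w_i/\|H^\top w_i\|)$, and $E\leftarrow\operatorname{Cut}(E,q)$.
3. The agents compute $q_i=Q_\delta(H^\top w_i)$ and $q=\frac1n\sum_iq_i$. If $\|q\|\ge4p\delta$, set $E\leftarrow\operatorname{Cut}(E,q)$.
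4. Start a new stage with $E=E^{0+}$, where

$$z^+=y,\qquad\eta^+=\frac\eta2+\frac\rho4\|y-z\|^2,\tag{16a}$$
$$E^{0+}=y+\frac{180\eta^+}\delta H\mathbb B,\qquad v_i^+=v_i+H^{-\top}(q-q_i).\tag{16b}$$

Every message consists of a flag and $p$ integers whose size is polynomial in $np$. One pass up and down the tree either selects an objection or computes the sum. Thus an iteration sends $\mathcal O(p\log(2np))$ bits over each tree edge.

*Remark 5:* Quantizing a correction, rather than the whole gradient, goes back to the protocol for smooth costs in [14]. Without smoothness, the correction $w_i$ can be huge. In that case, its direction alone gives a valid cut, and its length is never sent.

### B. Convergence Analysis

*Lemma 6:* $\operatorname{Cut}(E,q)$ contains $\{y+Hu:\|u\|\le1,\ t(u)\le\theta\}$, and its volume is at most $e^{-1/(32p)}\operatorname{vol}E$.

*Proof:* On this set, $(t+1)(t-\theta)\le0$. Completing the square in $t$ bounds the squared volume ratio by

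$$\frac{(1+5\theta^2/4)^p}{1+\theta}\le\exp\Big(\frac5{16p}-\frac3{8p}\Big).\qquad∎$$

*Lemma 7:* Under Assumptions 2 and 3, $E\supseteq\{\phi_z\le\phi_z^*+\delta\}$ at every iteration of Algorithm 2. A stage can end only at a point $y\in X$ with $\phi_z(y)\le\phi_z^*+\eta$.

*Proof:* See Appendix B. ∎

*Theorem 2:* On a fixed connected graph, under Assumptions 2–4, the iterates of Algorithm 2 converge linearly to a global minimizer of (1). There is a constant $C_0$, independent of $k$, such that

$$f(x_k)-f^*\le C_0\exp\Big(-\frac k{627\,\kappa p^2\ln(900p)}\Big)\quad\forall k\ge0.\tag{17}$$

Hence $\mathcal O(\kappa p^3\log(2p)\log(2np)\log(1/\varepsilon))$ bits per link suffice for accuracy $\varepsilon$.

*Proof:* **(i)** We first show that $V=f(z)-f^*+4\eta$ contracts from stage to stage. Let $r=\|z^+-z\|$. Lemma 7 gives $f(z^+)+2\rho r^2\le f(z)+\eta$. With (16a), this yields $V^+\le V-(\eta+\rho r^2)$.

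By (3) and Lemma 7, $\rho\|\hat z-z\|^2\le2\rho r^2+\frac43\eta$. Therefore,

$$f(z^+)-f^*\le\phi_z^*-f^*+\eta\le16\kappa(\eta+\rho r^2).$$

So $V^+\le18\kappa(\eta+\rho r^2)\le18\kappa(V-V^+)$, which gives $V^+\le e^{-1/(19\kappa)}V$. Since $\eta+\rho r^2\le V$, the tolerances and the centers are bounded.

**(ii)** We then count iterations. Fix a closed ball $B\subseteq X$. By (i), some constant $M$ exceeds both $\delta$ and $\max_B\phi_z-f^*$ in all stages. Lemma 7 and (4) give $\operatorname{vol}E\ge(\delta/M)^p\operatorname{vol}B$. Hence $\eta^{-p}\operatorname{vol}E$ stays above a positive constant.

A cut multiplies this quantity by at most $e^{-1/(32p)}$, and (16) multiplies it by $(900p)^p$. If $s$ stages end within the first $k$ iterations, it follows that

$$k\le33p^2\ln(900p)\,s+C'$$

for a constant $C'$. Combining this with (i) proves (17) and, through $\rho r^2\le V$, the linear convergence of the centers. ∎

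*Corollary 1:* On a fixed connected graph, let every $f_i$ be convex, let Assumption 2 hold, and let $X\subseteq x_0+r_0\mathbb B$ for a known $r_0$. Then $\mathcal O(p^3\log(2p)\log(2np)\log(1/\varepsilon))$ bits per link suffice, without Assumption 4.

*Proof:* Run Algorithm 2 with $\rho=0$, initial ellipsoid $x_0+r_0\mathbb B$, and a positive initial $\eta\ge2r_0\max_i\|g_i\|$. Lemma 7 remains true, as shown at the end of Appendix B. Now $\eta^+=\eta/2$ and $f(z^+)-f^*\le\eta$, and part (ii) above applies unchanged. ∎

*Remark 6:* For two agents, [14] proved that the number of bits must grow at least like $\log(1/\varepsilon)$. It attained this order for $p=1$ and for smooth strongly convex costs, but used order $\log^2(1/\varepsilon)$ for general Lipschitz convex costs. Corollary 1 has the optimal dependence on $\varepsilon$. We do not claim that its dependence on $p$ is optimal.

## V. Counterexample and Lower Bound

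We first show that a change of algorithm was necessary. With Laplacian $L$, the ADMM of [1] starts from $v_{i,0}=0$ and iterates

$$x_{i,k+1}=\arg\min_x\ f_i(x)+\beta\langle v_{i,k},x\rangle+\frac\gamma2\Big\|x-x_{i,k}+\frac\alpha\gamma\sum_jL_{ij}x_{j,k}\Big\|^2,$$
$$v_{i,k+1}=v_{i,k}+\frac\beta\gamma\sum_jL_{ij}x_{j,k+1}.$$

*Proposition 1:* For all $\alpha,\beta,\gamma>0$, there are two strongly convex $C^1$ costs on $\mathbb R$ and $c>0$ such that this ADMM, started at zero on a single edge of unit weight, has $|x_{1,k}-x_{2,k}|\ge ck^{-3/2}$ for all $k\ge1$.

*Proof:* Take $f_{1,2}(x)=\frac34|x|^{4/3}+\frac12x^2\pm r_0x$ with $r_0>0$. By symmetry, $x_{2,k}=-x_{1,k}$. With $\xi_k=x_{1,k}$ and $r_k=r_0+\beta v_{1,k}$, the iteration reads

$$\xi_{k+1}^{1/3}+(1+\gamma)\xi_{k+1}=(\gamma-2\alpha)\xi_k-r_k,\qquad r_{k+1}=r_k+\frac{2\beta^2}\gamma\xi_{k+1}.$$

Suppose that $0<r_k\le r_0$ and $|(\gamma-2\alpha)\xi_k|\le r_k/2$, as holds for $k=0$. If $r_0$ is small enough in terms of $\alpha,\beta,\gamma$, then

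$$\frac{r_k^3}{64}\le-\xi_{k+1}\le4r_k^3,\qquad r_k>r_{k+1}\ge r_k-\frac{8\beta^2}\gamma r_k^3\ge\frac{r_k}2,$$

and the hypothesis holds at $k+1$. Hence $r_{k+1}^{-2}-r_k^{-2}$ is bounded, so $r_k\ge c'(k+1)^{-1/2}$ for some $c'>0$. The lower bound on $-\xi_{k+1}$ completes the proof. ∎

Next, a *deterministic first-order method* chooses each query $x_k$ as an arbitrary function of the values and subgradients returned so far. Its outputs count as queries.

*Theorem 3:* There is an absolute constant $C$ with the following property. Let $\rho/\nu\ge C$, $p\ge2$, and $p\ge C(\rho/\nu)\ln p$. For every deterministic first-order method, there are a $\rho$-weakly convex $f:\mathbb R^p\to\mathbb R$ satisfying the P–Ł condition with constant $\nu$ and a choice of subgradients such that

$$f(x_k)-f^*\ge\frac\rho C\exp\Big(-\frac{C\nu k}{p\rho}\Big)\quad\forall k\ge1.\tag{18}$$

*Proof:* See Appendix C. ∎

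*Remark 7:* One function, in a fixed dimension, satisfies (18) for all $k$. In this range of parameters, the exponent in (12) is therefore optimal up to an absolute constant for $n=1$, whatever problem-dependent prefactor is allowed. The construction combines the resisting oracle of [19], gated chains as in [22], and geometric scaling as in [3], but reuses its coordinates at every scale.

## VI. Conclusion

We showed that weak convexity can replace smoothness for distributed linear convergence under the P–Ł condition, and that on a fixed graph this remains true with messages of bounded length. The price is a rate that depends on the dimension, which Theorem 3 shows to be unavoidable. Our lower bound concerns the oracle calls of deterministic methods. Randomized methods, and the optimal dependence of the numbers of rounds and bits on $n$ and $p$, are not settled here.

## Appendix

### A. Proof of Lemma 5

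We drop the index $k$ from $U_k,\Delta_k,b_k,t_k$ and write $\phi=\phi_{x_k}$.

**(i)** We first prove (9). It holds at $k=0$, and shrink and null steps preserve it. Consider a descent step to $y\in K_k\cap X$. Since $\ell(y)=f(y)$, the acceptance test, (8), and (7) give

$$\phi(y)-t\le f(y)-c(y)\le\tfrac14(\phi(y)-b).$$

Thus $f(y)\le\phi(y)\le t+(t-b)/3\le U-\Delta/3=U_{k+1}$.

By (7), $\rho\|x_k-y_k\|^2\le\Delta$ and $\rho\|y-y_k\|^2\le\Delta/2$. Hence $\rho\|y-x_k\|^2\le3\Delta=9(U_k-U_{k+1})$. For $x\in Y_k$,

$$\begin{aligned}2\rho(\|x-x_k\|^2-\|x-y\|^2)&\le4\rho\|x-y_k\|\|y-x_k\|+2\rho\|x_k-y_k\|^2\\&\le\tfrac\rho2\|x-y_k\|^2+26\Delta\le\tfrac12(m_k(x)-b)+26\Delta.\end{aligned}$$

Adding cuts and half-spaces only raises the model, so

$$m_{k+1}-U\ge\tfrac12(m_k-U)-\tfrac{53}2\Delta.\tag{19}$$

In particular, $b_{k+1}\ge U-27\Delta\ge U_{k+1}-\Delta_{k+1}$.

**(ii)** We next follow $\Lambda_k$. In a descent step, (19) gives $O_{k+1}\subseteq\{m_k\le U+107\Delta\}$. Every $x\in I_k$ has $\rho\|x-y_k\|^2\le2\Delta$, hence $\rho\|x-y\|^2\le5\Delta$ and $\phi_y(x)\le U+11\Delta$. Thus $I_k\subseteq I_{k+1}$, and (4) gives $\Lambda_{k+1}\le\Lambda_k+p\ln107$.

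In a shrink step, $O_{k+1}\subseteq O_k$. Applying (4) to $\phi$ gives $\Lambda_{k+1}\le\Lambda_k+p\ln(4/3)$.

Now let iterations $k,\dots,l$ be consecutive null steps. The set $I_k$ does not change, and each step removes the centroid from the level set. Since $b_l<U-\frac34\Delta$, (4) and Lemma 3 give

$$\operatorname{vol}O_{l+1}\le\operatorname{vol}O_l\le7^p\operatorname{vol}K_l\le7^pe^{-0.45(l-k)}\operatorname{vol}O_k.$$

The first $k$ iterations contain $k-s_k$ null steps, in at most $s_k+1$ runs. Therefore,

$$0\le\Lambda_k\le\Lambda_0+(s_k+1)(p\ln749+0.45)-0.45(k-s_k),$$

which implies (10).

**(iii)** For (11), we adapt the usual null-step argument for proximal bundle methods (see [10], [23]). Let iterations $k$ and $k+1$ be null steps, and write $y'=y_{k+1}$ and $b'=b_{k+1}$. Since $y'$ is not accepted, $\phi(y')>t>b'+\Delta/4$. Let $c$ be the cut generated at $y_k$. From (8), smoothness, and (7),

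$$\begin{aligned}\phi(y')-b'\le(f-c)(y')&\le\big(\tfrac{L_f}2+\rho\big)\|y'-y_k\|^2+\tfrac14(\phi(y')-b)\\&\le\big(\tfrac{L_f}{2\rho}+\tfrac54\big)(b'-b)+\tfrac14(\phi(y')-b').\end{aligned}$$

Hence $b'-b>3\Delta/(20+8L_f/\rho)$. During a run of null steps, $b$ stays in $[U-\Delta,\,U-\frac34\Delta)$. So a run has at most $3+L_f/\rho$ steps, and (11) follows. ∎

### B. Proof of Lemma 7

Let $S=\{\phi_z\le\phi_z^*+\eta\}$ and $S'=\{\phi_z\le\phi_z^*+\delta\}\subseteq S\subseteq X$. We show by induction that every stage satisfies $S\subseteq\Omega$ and

$$\langle g'+v_i,\,x-x'\rangle\le N\eta\qquad\forall i,\ x\in S,\ x'\in\Omega,\ g'\in\partial h_i(x').\tag{20}$$

We use the following observation. Let $x,y\in X$, $g_i\in\partial h_i(y)$, and $g=\frac1n\sum_ig_i$. The functions $D_i=h_i-h_i(y)-\langle g_i,\cdot-y\rangle$ are nonnegative. So, for any $x'$ and $g'\in\partial h_i(x')$,

$$\langle g'-g_i,\,x-x'\rangle\le D_i(x)-D_i(x')\le\sum_jD_j(x)=n\big(\phi_z(x)-\phi_z(y)-\langle g,x-y\rangle\big).\tag{21}$$

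**(i)** Consider the first stage, and let $x\in S$. By (2),

$$\tfrac32\rho\|x-x_0\|^2\le\eta+\sqrt{\rho\eta}\,\|x-x_0\|.$$

Hence $\|x-x_0\|\le2\sqrt{\eta/\rho}$ and $x\in\Omega$. By (21) with $y=x_0$, the left side of (20) is at most $(3n+13)\eta$.

**(ii)** We show that, within a stage, every cut keeps $S'$. Let $x=y+Hu\in S'$ with $\|u\|\le1$.

- In case 1, $\langle q,u\rangle\le0$ because $x\in\Omega$.
- In case 2, the objecting agent has $\langle H^\top w_i,u\rangle\le\|H^\top w_i\|/(4p)$, either because $x\in X_i$ or by (20). Hence $\langle q,u\rangle\le3/(8p)$, while $\|q\|\ge7/8$.
- In case 3, $\|q-H^\top g\|\le\delta$ because $\sum_iv_i=0$. Also, $\langle g,x-y\rangle\le\phi_z(x)-\phi_z(y)\le\delta$. Hence $\langle q,u\rangle\le2\delta$.

In each case $t(u)\le\theta$, and Lemma 6 applies. If the stage ends, then $y\in X$ and $\|H^\top g\|\le5p\delta=\eta$. Since $\hat z\in E$, we get $\phi_z(y)-\phi_z^*\le\langle g,y-\hat z\rangle\le\eta$.

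**(iii)** We pass to the next stage. Let $x\in S^+$, $r=\|y-z\|$, and $D=\phi_z(x)-\phi_z^*$. From

$$\phi_y(x)\le f(y)+\eta^+\le\phi_z^*+\eta+\eta^+-2\rho r^2$$

and the strong convexity of $\phi_z$, we obtain

$$D\le\eta+\eta^++4\rho r\|x-y\|,\qquad\rho\|x-y\|^2\le\tfrac43(D+\eta).$$

Since $4\rho r\|x-y\|\le\frac38\rho\|x-y\|^2+\frac{32}3\rho r^2$, these inequalities and (16a) give

$$D\le3\eta+2\eta^++\tfrac{64}3\rho r^2\le88\eta^+,\qquad\rho\|x-y\|^2\le120\eta^+.\tag{22}$$

Let $\mu=90\eta^+/\delta\ge1$. By convexity, both $\hat z$ and $\hat z+(x-\hat z)/\mu$ lie in $S'\subseteq E$. Thus $x\in y+2\mu H\mathbb B=E^{0+}$, and $S^+\subseteq\Omega^+$.

From (16b), $\sum_iv_i^+=0$ and $\|H^\top(g_i+v_i^+)\|\le\delta+\|q\|\le5p\delta$. A subgradient of $h_i^+$ at $x'\in\Omega^+$ has the form $g'+4\rho(z-y)$ with $g'\in\partial h_i(x')$. The left side of (20) for the new stage is therefore

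$$\langle g'-g_i,x-x'\rangle+\langle g_i+v_i^+,x-x'\rangle+4\rho\langle z-y,x-x'\rangle.$$

By (21) and (22), the first term is at most $n(88+900p)\eta^+$. The second is at most $1800p\eta^+$, because $x,x'\in E^{0+}$. The third is at most $176\eta^+$, because $\rho r^2\le4\eta^+$ and $\|x-x'\|\le22\sqrt{\eta^+/\rho}$. The sum is at most $N\eta^+$, which completes the induction.

In the setting of Corollary 1, $\phi_z=F$, $\Omega=E^0$, and $\hat z$ is any minimizer. In (i), $S\subseteq X\subseteq\Omega$, and (21) gives the bound $(2n+1)\eta$. In (iii), (22) is immediate from $D\le\eta^+$. The rest is unchanged. ∎

### C. Proof of Theorem 3

Notation in this proof is local. The constants $C_1,C_2,C_3\ge1$ are absolute and do not depend on $\tau\in(0,1/22]$, which is fixed in part (iii).

Write $x=(y,w)$, where $w\in\mathbb R^m$ and $y$ consists of $J\ge2$ blocks in $\mathbb R^d$, with $2^d>Jm$. For an integer $t>-J$, let $y^{(t)}$ be block number $t$ modulo $J$. Call $l(t)=\lfloor(t-1)/J\rfloor$ the *level* of $t$, and set $a_t=\tau^{l(t)}$.

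The function depends on signs $\sigma_t\in\{\pm1\}^m$, $t\ge1$, and on closed balls $B_t\subset\mathbb R^d$ of radius $22\tau a_t$. For $t\le0$, $B_t$ is centered at the origin. For $t\ge1$, it lies in the *inner half* of $B_{t-J}$, meaning the concentric ball of radius $11a_t$.

Let $d_0=0$ and $d_t=\operatorname{dist}(y^{(t)},B_t)/a_t$ for $t\ge1$. Let $\psi(r)$ equal $1$, $1-2r^2$, $2(1-r)^2$, and $0$ on $(-\infty,0]$, $[0,\frac12]$, $[\frac12,1]$, and $[1,\infty)$, respectively. For $t\ge1$ and $l\ge0$, define

$$\pi_t=\psi(d_{t-1}-1)\,\psi(d_t/90),\qquad N_t(u)=\max_j\sigma_{t,j}u_j,$$
$$\beta_t=\pi_t+1-7\big(1-\psi(d_{t-1}-2)\big)-7\sum_{s\ge t,\ l(s)=l(t)}\psi(d_s-3),$$
$$H_l(y,u)=\max\Big\{0,\ \|u\|_\infty-4,\ \max_{l(t)=l}\big[\beta_t+\max\{N_t(u),\|u\|_\infty-4\}\big]\Big\}.$$

With $\Gamma=2\sqrt{m/\tau}$, set

$$g(y)=\sum_{t=1-J}^0\operatorname{dist}^2(y^{(t)},B_t)+\sum_{t\ge1}a_t^2(1-\pi_t),$$
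$$f(y,w)=g(y)+\|w\|^2+\sum_{l\ge0}\tau^{2l}H_l(y,\Gamma\tau^{-l}w).$$

The series converge because $0\le H_l\le2+\|u\|_\infty$.

Call $t$ *open* at $y$ if $d_{t-1}<3$ and $d_s>3$ for all $s\ge t$ of the same level. Each level has at most one open index. If $t$ is not open, then $\beta_t\le-5$, and its term does not attain the maximum in $H_{l(t)}$.

**(i)** We first show that $f$ is weakly convex. Consider the factors $\psi(d_t/90)$ and $\psi(d_t-i)$, $i=1,2,3$. Each has a gradient of size $\mathcal O(1/a_t)$ with Lipschitz constant $\mathcal O(1/a_t^2)$. Indeed, the squared distance to a ball has a $2$-Lipschitz gradient, and the distance has Hessian norm at most $1/\operatorname{dist}$. These factors are locally constant outside the *shell* of $t$, the closure of $\{0<d_t<90\}$.

If $d_{t+jJ}\le90$ for some $j\ge2$, then $y^{(t)}$ is within $90\tau a_{t+J}<11a_{t+J}$ of the inner half of $B_t$, so it is interior to $B_t$. Thus each block lies in at most two of its shells.

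Select at most one index $t_l$ in each level, and consider $g+\sum_l\tau^{2l}\beta_{t_l}$. Each factor with index $t$ occurs in a bounded number of terms. It has a coefficient $\mathcal O(a_t^2)$ and is multiplied by at most one factor from an adjacent block. The mixed derivatives of $a_t^2\pi_t$ are $\mathcal O(a_t/a_{t-1})=\mathcal O(1)$. So, almost everywhere, the Hessian of every partial sum has at most three nonzero blocks in each block row, each of norm $\mathcal O(1)$.

The series of gradients converges uniformly. Hence all these functions, including $g$, are $C_1$-smooth. It follows that $f+\frac{C_1}2\|y\|^2$ is a supremum of convex functions. Thus $f$ is $C_1$-weakly convex, and each $\xi\in\partial f(x)$ satisfies

$$f(x')\ge f(x)+\langle\xi,x'-x\rangle-\tfrac{C_1}2\|y'-y\|^2\qquad\forall x'=(y',w').\tag{23}$$

**(ii)** We next estimate $\nabla g$. The nested balls shrink to a point $y^*$, whose blocks lie in all the corresponding inner halves. No index is open at $y^*$, so $f(y^*,0)=0=f^*$.

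The function $g$ is nondecreasing in each distance. Each block of $\nabla g$ is therefore a sum of outward unit normals of the balls $B_t$, with coefficients $\gamma_t\ge0$. Each normal makes an angle of at most $30^\circ$ with $y^{(t)}-y^{*(t)}$. Hence $\|\nabla g\|^2\ge\frac14\sum_t\gamma_t^2$. Moreover,

$$\gamma_t\ge\frac4{90^2}\operatorname{dist}(y^{(t)},B_t)\quad\text{if }t\le0,\text{ or if }d_{t-1}\le1\text{ and }d_t\le45.\tag{24}$$

For $y\ne y^*$, let $t_0$ be the first index with $d_{t_0}>1$. If $d_{t_0}\le45$, apply (24) to $t_0$. Otherwise, apply it to $t_0-J$. That ball has diameter $44a_{t_0}$, so it is at distance at least $a_{t_0}$ from $y^{(t_0)}$. In both cases, some $\gamma_t$ is at least $4a_{t_0}/90^2$.

By (24), each term of $g$ with $t<t_0$ is $\mathcal O(\gamma_t^2)$. The other terms sum to at most $2Ja_{t_0}^2$. Consequently,

$$a_{t_0}^2\le C_2\|\nabla g(y)\|^2,\qquad g(y)\le C_2J\|\nabla g(y)\|^2.\tag{25}$$

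**(iii)** We now prove the P–Ł condition. If no index is open at $y$, set $w(y)=0$, so that $f(y,w(y))=g(y)$. Otherwise, let $t$ be the first open index and set $w(y)=-2a_t\sigma_t/\Gamma$. Then $t\ge t_0$ and $\|w(y)\|^2=\tau a_t^2$. At $(y,w(y))$, we have $H_l=0$ for $l\le l(t)$, and $\tau^{2l}H_l\le4a_t\tau^l$ for $l>l(t)$. By (25), in both cases,

$$f(y,w(y))\le g(y)+9\tau C_2\|\nabla g(y)\|^2,\qquad\|w(y)\|^2\le\tau C_2\|\nabla g(y)\|^2.\tag{26}$$

Fix $\tau=1/(288C_1C_2)$. Given $x=(y,w)$, let $G=\|\nabla g(y)\|$ and $Z=f(x)-g(y)\ge\|w\|^2$. Take $y'=y-\nabla g(y)/(2C_1)$ and $x'=(y',w(y'))$. Smoothness gives $g(y')\le g(y)-3G^2/(8C_1)$ and $\|\nabla g(y')\|\le2G$. By (23) and (26), every $\xi\in\partial f(x)$ satisfies

$$\|\xi\|\,\|x'-x\|\ge Z+\frac{G^2}{8C_1},\qquad\|x'-x\|=\mathcal O\big(\sqrt{Z+G^2}\big).$$

Together with (25), this gives

$$\|\xi\|^2\ge\frac{Z+G^2}{C_3}\ge\frac{f(x)}{C_2C_3J}.$$

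Choose $J=\lfloor\rho/(2C_1C_2C_3\nu)\rfloor$, $d=\lceil\log_2(Jp+1)\rceil$, and $m=p-Jd$. For large $C$, we have $J\ge2$ and $m\ge p/2$. Then $(\rho/C_1)f$ is $\rho$-weakly convex and satisfies the P–Ł condition with constant $\nu$, for every admissible choice of balls and signs.

**(iv)** It remains to choose the balls and signs. Group the queries into consecutive batches of $m$. After batch $t$, we fix $B_t$ so that $d_t>4$ at all queries made so far.

This is possible. Queries in batches up to $t-J$ satisfy it automatically, because $B_t\subseteq B_{t-J}$. For the other queries, at most $Jm$ in number, the center of $B_t$ need only avoid one ball of radius $5a_t$ each. It may be placed anywhere in a ball of radius $10a_t$, and $Jm2^{-d}<1$.

Thus, at and near a query of batch $t$, we will have $d_s>4$ for all $s\ge t$. There, $\pi_s=0$ for $s>t$, and no $s>t$ is open. The data not yet fixed enter $f$ only through $\pi_t$ and $N_t$.

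At such a query, put $u=\Gamma w/a_t$. Among the coordinates of $\sigma_t$ that are still free, pick $j$ with the largest $|u_j|$, and fix $\sigma_{t,j}$ so that $\sigma_{t,j}u_j=|u_j|$. Whatever signs are chosen later, $N_t(u)$ is nonnegative and is attained at a coordinate already fixed. There are two cases.

- If $d_{t-1}\ge2$, then $\pi_t$ and its gradient vanish at the query.
- If $d_{t-1}<2$, then $t$ is open and $\beta_t=\pi_t+1$. Its term attains $H_{l(t)}$, so $\pi_t$ cancels against the corresponding term of $g$.

In both cases, the data fixed so far determine $f(x)$ and the gradient of a smooth selection of terms attaining all the maxima. This selection minorizes $f$ and touches it at $x$, so its gradient is a subgradient of the final function. The oracle returns the value and this gradient, scaled by $\rho/C_1$. A repeated query receives its earlier answer.

Finally, query $k$ belongs to batch $t=\lceil k/m\rceil$, where $\pi_{t+1}=0$. Hence

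$$f(x_k)\ge a_{t+1}^2\ge\tau^{2+2k/(mJ)}.$$

Since $mJ$ is at least an absolute constant times $p\rho/\nu$, the function $(\rho/C_1)f$ satisfies (18). ∎
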